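# A short consistency proof for penalized precision matrix estimation from high-frequency financial data

Claude

*Autonomous unpublished manuscript*

Minimum variance portfolios depend on the inverse of the integrated volatility matrix. Zou, Wang and Wu estimate this inverse by a SCAD-penalized likelihood built on the averaging realized volatility matrix. Their main theorem states that, as the tuning parameter vanishes, a local maximizer converges at rate $n^{-1/6}$ with microstructure noise and $n^{-1/3}$ without it. We give a short, self-contained proof. The setting is a fixed number of assets, continuous Itô prices with invertible integrated volatility matrix, independent Gaussian noise, tick gaps of order $1/n$, and sampling grids of the usual size lying inside the observation period. One exact matrix identity replaces the expansion of the likelihood. One second-moment inequality, used twice, replaces the imported rate theorem for realized volatility. We also show that the companion sparsity theorem is false as printed, and prove it under a corrected condition on the tuning parameter.

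**Keywords and phrases:** Precision matrix, Volatility matrix estimation, High-frequency data, Regularization, SCAD.

## 1. INTRODUCTION

The weights of the global minimum variance portfolio are proportional to the row sums of the inverse volatility matrix. Intraday prices carry much information about this matrix, but they are noisy, and different assets trade at different times. Zou, Wang and Wu [13] handle these features with the averaging realized volatility matrix (ARVM) of Wang and Zou [10], and invert it through a Gaussian likelihood with the SCAD penalty of Fan and Li [4]. Their main result, Theorem 3.1 of [13], gives the convergence rate of a local maximizer. Its proof has a probabilistic part and an optimization part.

The probabilistic part is the rate of the ARVM estimator, which [13] imports from Theorem 1 of [10]. That theorem rests on three propositions, which treat noise, nonsynchronization and discretization. The estimator extends the two-scale method of Zhang, Mykland and Aït-Sahalia [12]. Related covariance estimators were studied by Zhang [11] and Bibinger [1].

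The optimization part follows Fan and Li [4]: expand the likelihood, and compare the orders of its terms on a small sphere. For precision matrices, Rothman et al. [8] and Lam and Fan [6] carry this out with the Hessian of the log determinant. Loh and Wainwright [7] instead test the first-order condition in the direction of the true parameter. They assume restricted strong convexity, a side constraint and a lower bound on the tuning parameter $\lambda$. Their error bound is of order $\lambda$, which is too large here when $\lambda$ is chosen for sparsity. Sun et al. [9] obtain the oracle rate for a sequence of weighted graphical lasso problems, through a contraction argument.

In this article we prove both parts from scratch, for a fixed number of assets and under the conditions of Section 3. For the first part, we condition on the price path and bound all noise terms together. We then bound discretization and nonsynchronization together, by the same inequality. For the second part, we take one derivative along the segment from the estimator to the truth and apply the resolvent identity. No Hessian, remainder term or subgradient appears.

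The individual devices have precedents. The direction of differentiation comes from [7], and discarding the penalty on the true zeros comes from [4]. The identity expresses the strong monotonicity of $\Omega\mapsto-\Omega^{-1}$, which Chen, Xu and Zähle [2] use for the graphical lasso. Conditioning on the price appears in [12], overlaps of return intervals in Hayashi and Yoshida [5], and the counting of correlated terms in Christensen, Kinnebrock and Podolskij [3]. Our contribution is the short argument assembled from them, and the correction of the sparsity theorem.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives a counterexample to the printed sparsity theorem, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODS

The number $p$ of assets is fixed. Their log prices satisfy
$$dX(t)=\mu(t)\,dt+\sigma(t)\,dB(t),\tag{1}$$
where $B$ is a standard Brownian motion in $\mathbb R^p$, and $\mu,\sigma$ are continuous and adapted. The integrated volatility matrix $\Sigma=\int_0^1\sigma\sigma^\top dt$ may be random and is almost surely invertible. The target is $\Omega_0=\Sigma^{-1}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

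### 2.1 Averaging realized volatility matrix

Asset $i$ is observed at nonrandom ticks $0=t_{i,0}<\dots<t_{i,n_i}\le T$, where $1\le T\le2$, with
$$Y_i(t_{i,\ell})=X_i(t_{i,\ell})+\varepsilon_i(t_{i,\ell}).\tag{2}$$
Put $n=p^{-1}\sum_i n_i$. For an integer $m\ge2$, let $K=\lfloor n/m\rfloor$ and form the shifted grids
$$\tau_r^k=rh+(k-1)/n,\qquad 0\le r\le m,\quad 1\le k\le K.$$
The spacing $h$ satisfies $1-1/m\le mh\le1$, and all grid points are required to lie in $[0,T]$. One may take $h=1/m$ with $T=1+1/m$, or $h=(m-1)/m^2$ with $T=1$.

This makes explicit an endpoint convention that [13] leaves unstated when it takes the grids to use distinct ticks. Some convention is needed. If overshooting grid points were all sent to the last tick, the square of its noise would enter every grid and would not average out.

Let $\tau_{i,r,k}$ be the last tick of asset $i$ not after $\tau_r^k$, and let $I_{i,r,k}=(\tau_{i,r-1,k},\tau_{i,r,k}]$. Write $Y_i(I)$ for the increment of $Y_i$ over $I$, and likewise for other processes. The ARVM estimator is
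$$\tilde\Sigma_{ij}=\frac1K\sum_{k=1}^K\sum_{r=1}^mY_i(I_{i,r,k})Y_j(I_{j,r,k})-1_{\{i=j\}}\frac m{n_i}\sum_{\ell=1}^{n_i}\bigl[Y_i(t_{i,\ell})-Y_i(t_{i,\ell-1})\bigr]^2.\tag{3}$$

### 2.2 Regularization

The SCAD penalty has $p_\lambda(0)=0$, $p_\lambda'(t)=\lambda$ for $0<t\le\lambda$, and $p_\lambda'(t)=(a\lambda-t)_+/(a-1)$ for $t>\lambda$, where $a>2$. For positive definite $\Omega=(\omega_{ij})$, let $\theta=\operatorname{vech}(\Omega)$. Up to an additive constant, the penalized likelihood of [13] is
$$Q(\theta)=\frac n2\bigl\{\log\det\Omega-\operatorname{tr}(\tilde\Sigma\Omega)\bigr\}-n\sum_jp_{\lambda_n}(|\theta_j|).$$
Maximizing $Q$ is the same as minimizing
$$F(\Omega)=\operatorname{tr}(\tilde\Sigma\Omega)-\log\det\Omega+\sum_{i,j}c_{ij}\,p_{\lambda_n}(|\omega_{ij}|),\tag{4}$$
with $c_{ij}=1$ for $i\ne j$ and $c_{ii}=2$. Criterion (11) of [13] is the case $c_{ii}=0$. Everything below holds for both.

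## 3. ASYMPTOTIC PROPERTIES

Let $\theta_0=\operatorname{vech}(\Omega_0)$, and let $\hat\theta_2$ collect the coordinates of an estimator $\hat\theta$ at which $\theta_0$ vanishes. The rates quoted in [13] presuppose the grid sizes of [10], which we adopt:
$$m\asymp n^{1/3},\ e_n=n^{-1/6}\ \text{ with noise};\qquad m\asymp n^{2/3},\ e_n=n^{-1/3}\ \text{ without noise}.$$
Put $b_n=\max\{|p'_{\lambda_n}(|\theta_{j0}|)|:\theta_{j0}\ne0\}$. We use the following conditions, in which limits of random quantities are almost sure.

**(C1)** The $\varepsilon_i(t_{i,\ell})$ are independent $N(0,\eta_i)$ variables, independent of $X$, with $\eta:=\max_i\eta_i\le\kappa$ for a constant $\kappa$.

**(C2)** For each $i$, $n_i\le C_1n$, and consecutive points of $t_{i,0},\dots,t_{i,n_i},T$ are at most $C_2/n$ apart.

**(C3)** Each $p_{\lambda_n}$ is continuous and nondecreasing on $[0,\infty)$. There are radii $\rho_n\to0$ with $(e_n+b_n)/\rho_n\to0$ such that
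$$\gamma_n:=\sup\bigl\{|p''_{\lambda_n}(t)|:\bigl|t-|\theta_{j0}|\bigr|\le\rho_n\text{ for some }\theta_{j0}\ne0\bigr\}\to0.$$

Conditions (C1) and (C2) are (A1) and (A3) of [13]. Its moment condition (A2) is not needed.

For SCAD, the penalty used in [13], condition (C3) holds for *every* sequence $\lambda_n\to0$. Indeed, take $\rho_n=e_n^{1/2}$. Then $b_n=\gamma_n=0$ as soon as $a\lambda_n+\rho_n$ is less than the smallest nonzero $|\theta_{j0}|$. For other penalties, (C3) is the locally uniform form of the hypothesis on $p''_{\lambda_n}$ that the Taylor expansion in [13] relies on.

**Theorem 3.1.** *Under (1), (2) and (C1)–(C3), there is an estimator $\hat\theta$ that is a local maximizer of $Q$ with probability tending to one and satisfies*
$$\|\hat\theta-\theta_0\|=O_P(e_n+b_n).$$
*In particular, for SCAD with any $\lambda_n\to0$, the error is $O_P(e_n)$.*

This is the main theorem of [13]. The next result replaces its Theorem 3.2.

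**Theorem 3.2.** *Assume in addition that $(e_n+b_n)/\lambda_n\to0$, and that $p'_{\lambda_n}\ge c\lambda_n$ on $(0,c\lambda_n)$ for a constant $c>0$. Then the same estimator satisfies $P(\hat\theta_2=0)\to1$. For SCAD, it suffices that $\lambda_n\to0$ and $\lambda_n/e_n\to\infty$.*

## 4. A COUNTEREXAMPLE

Theorem 3.2 of [13] claims sparsity under the weaker requirement $n^{-1}/(e_n\lambda_n)\to0$. This requirement is not sufficient.

**Proposition 4.1.** *Let $p=2$ and $X=B$, so that $\Omega_0$ is the identity. Let both assets have the same ticks, assume (C1) and (C2), and use SCAD. For large $n$, with probability at least*
$$\tfrac1{12}P\bigl(|Z|>4\lambda_n\sqrt m\bigr),\qquad Z\sim N(0,1),$$
*no local maximizer of $Q$ has $\omega_{12}=0$.*

Since $\sqrt m\asymp1/e_n$, the condition $\lambda_n/e_n\to\infty$ is necessary for sparsity in this model. The choice $\lambda_n=n^{-1/2}$ meets all the hypotheses of [13], with or without noise, yet the bound above tends to $1/12$. The error in [13] lies in the normalized score at $\theta_0$. It is taken there to be $O_P(n^{-1}/e_n)$, whereas its off-diagonal entry is $\Sigma_{12}-\tilde\Sigma_{12}$, of order $e_n$.

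## 5. DISCUSSION AND CONCLUSIONS

The rate theorem of [13] reduces to two short lemmas, one probabilistic and one deterministic. They use no result from [4], [10] or [13]. From stochastic calculus they need only Itô's isometry and the fourth-moment Burkholder–Davis–Gundy inequality.

Part of the saving comes from proving only what the theorem requires. Lemma A.1 is a bound in probability for fixed $p$, whereas [10] bounds moments with constants free of $p$. The theorems of [13] do not track the dependence on $p$, and we make no claim for a growing number of assets.

## APPENDIX A. PROOFS

### A.1 The rate of the ARVM estimator

Suppose that each of the variables $\xi_1,\dots,\xi_N$ is orthogonal in $L^2$ to all but at most $D$ of them. Expanding the square and using $2|\xi\xi'|\le\xi^2+\xi'^2$ gives
$$E\Bigl(\sum_r\xi_r\Bigr)^2\le D\sum_rE\xi_r^2.\tag{5}$$

**Lemma A.1.** *Under (C1) and (C2), if $m\to\infty$ and $m/n\to0$, then*
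$$\|\tilde\Sigma-\Sigma\|=O_P\bigl(m^{-1/2}+m/n+m\sqrt{\eta/n}\bigr).$$
*For the grid sizes of Section 3, this is $O_P(e_n)$.*

*Proof.* Fix $i,j$. Put $\delta=C_2/n$, and take $n$ so large that $\delta<h$. Every grid point is within $\delta$ of its previous tick, so each increment in (3) joins two distinct ticks. Also $n_i\asymp n$, by (C2). Let $\tilde\Sigma^X$ be (3) with $X$ in place of $Y$.

*Noise.* Formula (3) is a combination of $O(n)$ products of increments, with coefficients $O(m/n)$. A tick is the previous tick only of grid points in an interval of length $\delta$. Such an interval contains at most $3(C_2+1)$ grid points: at most three values of $r$ are possible, and at most $C_2+1$ values of $k$ for each. Hence each product shares a noise variable with only boundedly many others.

Condition on $X$. Each product has the form $(x+u)(y+v)$, where $x,y$ are increments of $X$, and $u,v$ are differences of two noise variables. Its mean is $xy+2\eta_i1_{\{i=j\}}$. Its variance is at most $C\eta(1+R^2)$, where $R=\sup_{t\le2}\|X(t)-X(0)\|<\infty$. When $i=j$, the coefficients in (3) sum to $m-m=0$, so the terms $2\eta_i$ cancel. Applying (5) to the centered products gives
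$$E(\tilde\Sigma_{ij}\mid X)=\tilde\Sigma^X_{ij},\qquad \operatorname{Var}(\tilde\Sigma_{ij}\mid X)\le C\eta(1+R^2)\,m^2/n.$$
By Chebyshev's inequality, $\tilde\Sigma_{ij}-\tilde\Sigma^X_{ij}=O_P(m\sqrt{\eta/n})$.

*Signal.* We may assume that $\mu$ and $\sigma$ are bounded. Indeed, setting them to zero once $\|\mu\|+\|\sigma\|$ reaches a large level changes nothing on $[0,2]$ outside an event of arbitrarily small probability. The subtracted term in $\tilde\Sigma^X_{ij}$ then has $L^1$ norm $O(m/n)$.

Fix $k$, and put $I_r=I_{i,r,k}$ and $J_r=I_{j,r,k}$. Both lie in
$$H_r=\bigl(\max(\tau^k_{r-1}-\delta,0),\ \tau^k_r\bigr],$$
which has length at most $2/m$. Let $M=\int\sigma\,dB$. Its increments over $I_r$ and $J_r$ differ from those of $X$ by $O(1/m)$. They have $L^4$ norm $O(m^{-1/2})$, by the Burkholder–Davis–Gundy inequality. Therefore, up to an error of $L^2$ norm $O(m\cdot m^{-3/2})$,
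$$\sum_rX_i(I_r)X_j(J_r)=\sum_r\int_{I_r\cap J_r}(\sigma\sigma^\top)_{ij}\,dt+\sum_r\xi_r,\tag{6}$$
where
$$\xi_r=M_i(I_r)M_j(J_r)-\int_{I_r\cap J_r}(\sigma\sigma^\top)_{ij}\,dt,\qquad E\xi_r^2=O(m^{-2}).$$

The variable $\xi_r$ is known at the right end of $H_r$. By Itô's isometry, it has mean zero given the past at the left end. Since $H_r$ and $H_{r'}$ are disjoint for $|r-r'|\ge2$, inequality (5) applies with $D=3$. Thus $\sum_r\xi_r$ has $L^2$ norm $O(m^{-1/2})$.

The $m$ sets $I_r\cap J_r$ are disjoint, lie in $[0,1+1/m]$, and each has length at least $h-\delta$. Their union therefore differs from $[0,1]$ by a set of measure $O(1/m+m/n)$. So the first sum on the right of (6) equals $\Sigma_{ij}+O(1/m+m/n)$.

All bounds are uniform in $k$. Averaging over $k$ gives $E|\tilde\Sigma^X_{ij}-\Sigma_{ij}|=O(m^{-1/2}+m/n)$. ∎

### A.2 A deterministic bound

Let $A$ be the set of pairs $(i,j)$ at which $\Omega_0$ is nonzero, and let $s=|A|$. For positive definite $\hat\Omega$, put $\Delta=\hat\Omega-\Omega_0$. Multiplying out shows that
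$$\Sigma-\hat\Omega^{-1}=\Sigma\Delta\hat\Omega^{-1}.\tag{7}$$

**Lemma A.2.** *Let the penalty be nondecreasing, and suppose that $F(\hat\Omega-t\Delta)\ge F(\hat\Omega)$ for all small $t>0$. Suppose also that $\hat\omega_{ij}\ne0$ and $|p'_{\lambda_n}(|\hat\omega_{ij}|)|\le g$ for all $(i,j)\in A$. Then*
$$\|\Delta\|\le\|\Omega_0\|_2\|\hat\Omega\|_2\bigl(\|\tilde\Sigma-\Sigma\|+2\sqrt s\,g\bigr).$$

*Proof.* Passing from $\hat\Omega$ to $\hat\Omega-t\Delta$ multiplies each entry outside $A$ by $1-t$, which cannot raise its penalty. The assumed inequality thus survives when those penalties are deleted from $F$. Differentiating what remains at $t=0$ gives
$$\operatorname{tr}\{(\tilde\Sigma-\hat\Omega^{-1})\Delta\}\le2g\sum_A|\Delta_{ij}|\le2\sqrt s\,g\|\Delta\|.$$
By (7) and the Cauchy–Schwarz inequality,
$$\frac{\|\Delta\|^2}{\|\Omega_0\|_2\|\hat\Omega\|_2}\le\|\Sigma^{1/2}\Delta\hat\Omega^{-1/2}\|^2=\operatorname{tr}\{(\Sigma-\hat\Omega^{-1})\Delta\}\le\bigl(\|\tilde\Sigma-\Sigma\|+2\sqrt s\,g\bigr)\|\Delta\|.\qquad∎$$

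### A.3 Proof of Theorem 3.1

*Proof.* Consider the closed ball $\|\Omega-\Omega_0\|\le\rho_n$ of symmetric matrices. For large $n$, its members are positive definite, are nonzero on $A$, and have spectral norm at most $2\|\Omega_0\|_2$. Let $\hat\Omega$ be a measurable minimizer of $F$ on this ball, and let $\hat\theta=\operatorname{vech}(\hat\Omega)$.

The ball is convex, so Lemma A.2 applies. By the mean value theorem we may take $g=b_n+\gamma_n\|\Delta\|$, which is simply $0$ for SCAD. Hence
$$\|\Delta\|\le2\|\Omega_0\|_2^2\bigl(\|\tilde\Sigma-\Sigma\|+2\sqrt s\,b_n+2\sqrt s\,\gamma_n\|\Delta\|\bigr).$$
Since $\gamma_n\to0$, the last term can be absorbed on the left. Lemma A.1 then gives
$$\|\hat\theta-\theta_0\|\le\|\Delta\|=O_P(e_n+b_n)=o_P(\rho_n).$$
With probability tending to one, $\hat\Omega$ is therefore interior to the ball, and $\hat\theta$ is a local maximizer of $Q$. ∎

### A.4 Proof of Theorem 3.2

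*Proof.* By (7), Lemma A.1 and the preceding proof, both $\|\Delta\|$ and $\|\hat\Omega^{-1}-\tilde\Sigma\|$ are $O_P(e_n+b_n)=o_P(\lambda_n)$. With probability tending to one, both are less than $c\lambda_n$ and $\hat\Omega$ is a local minimizer of $F$.

On this event, suppose that $\hat\omega_{ij}\ne0$ for some $(i,j)\notin A$. Then $i\ne j$ and $0<|\hat\omega_{ij}|<c\lambda_n$. Differentiating $F$ in the variable $\omega_{ij}=\omega_{ji}$ gives
$$c\lambda_n\le p'_{\lambda_n}(|\hat\omega_{ij}|)=|(\hat\Omega^{-1}-\tilde\Sigma)_{ij}|<c\lambda_n,$$
a contradiction. For SCAD, take $c=1$ and recall that $b_n=0$ for large $n$. ∎

### A.5 Proof of Proposition 4.1

*Proof.* If a local minimizer of $F$ has $\omega_{12}=0$, then it is diagonal, and so is its inverse. The one-sided derivatives in $\omega_{12}$ then force $|\tilde\Sigma_{12}|\le\lambda_n$. It suffices to bound $P(|\tilde\Sigma_{12}|>\lambda_n)$ from below.

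The observation vectors $Y_1$ and $Y_2$ are independent centered Gaussians. Given $Y_1$, the variable $\tilde\Sigma_{12}$ is $N(0,V)$, where $V$ is a nonnegative quadratic form in $Y_1$. Diagonalizing this form shows that $EV^2\le3(EV)^2$. By Jensen's inequality conditionally on $X$,
$$EV=E\tilde\Sigma_{12}^2\ge E(\tilde\Sigma_{12}^X)^2=\frac1{K^2}\sum_{k,k'}\sum_{r,r'}|I_{1,r,k}\cap I_{1,r',k'}|^2,$$
where $|\cdot|$ denotes length.

For each pair $k,k'$, at most $2m$ of these intersections are nonempty, and their total length is at least $1/2$ for large $n$. The Cauchy–Schwarz inequality gives $EV\ge1/(8m)$. By the Paley–Zygmund inequality,
$$P\Bigl(V\ge\frac1{16m}\Bigr)\ge P\Bigl(V\ge\frac{EV}2\Bigr)\ge\frac{(EV)^2}{4EV^2}\ge\frac1{12}.$$
On the event $V\ge1/(16m)$, the conditional probability that $|\tilde\Sigma_{12}|>\lambda_n$ is at least $P(|Z|>4\lambda_n\sqrt m)$. ∎
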